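# Clustering Items in Batches: Finding the Right Item to Find the Right Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a learner who clusters items from noisy single-feature queries should go back and forth between items and features. The procedure of Graf, Thuot and Verzelen makes one pass: it finds an item of the second group, uses it to find a discriminative feature, and uses that feature to label every item. We let the items of the second group depart from the first group with unequal intensities. A good feature can then expose a better item, and that item a better feature.

For every instance whose second group is the smaller one, and every number $R$ of batches of queries, we determine the optimal budget up to logarithmic factors. It is given by a two-dimensional recursion. With equal intensities, three batches are as good as full adaptivity. With unequal intensities, no fixed number is. For $n$ items, $d\ge n$ features and $R\ge3$, the worst-case loss is $\min\{n^{1/(R-1)},(d/n)^{1/\lfloor (R-1)/2\rfloor}\}$, up to logarithmic factors.

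## 1. Introduction

In the clustering problem of Graf, Thuot and Verzelen (2025), henceforth GTV, each query returns a noisy value of one feature of one item. Their algorithm uses a single item as a probe for finding a discriminative feature. The choice of probe does not matter there, because all items of a group have the same mean.

In applications, some images show their class more clearly than others, and a clear image is a better probe. Finding one requires a good feature, which is what the probe was meant to find. We ask whether it pays to go round this loop, and how many times.

Here is an example with $d=n^{3/2}$ features. The squared signal of an entry is the product of a strength of its item and a strength of its feature. About $n/8$ items and $n/8$ features are *faint*, with strength $n^{-1/2}$. One item and one feature are *strong*, with strength $1$. All other strengths are zero. Up to logarithms, each of the following steps costs $n^{3/2}$ queries:

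1. random items reveal a faint feature;
2. the faint feature reveals the strong item;
3. the strong item reveals the strong feature;
4. the strong feature labels all items.

Our lower bound shows that every procedure with three batches needs order $n^2$ queries on this example.

The paper has three **main contributions**.

- We define a complexity $H_R$ by a recursion on the sorted strengths. The algorithm `ZigZag` uses $R$ batches and recovers the partition with budget $\tilde O(H_R\log(1/\delta))$ (Theorem 3.4).
- We prove a lower bound of order $H_R\log(1/\delta)$, with no logarithmic loss, for arbitrary strengths and every $R\le\infty$ (Theorem 4.1). It applies even to procedures designed for the given instance up to permutation.
- We determine the largest value of $H_R/H_\infty$ up to a numerical constant, for all $n$, $d$ and $R\ge3$ (Theorem 5.1). On the extremal instances, a single additional batch saves this whole factor.

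**Connection to bandit clustering and adaptive sensing.** GTV prove an upper bound for equal intensities and match it when the gap vector takes two values. They mention unequal items as a perturbation to be tolerated, whereas we use them as a resource. We borrow the multiplicative item parameter from Ariu et al. (2024), who prove asymptotic lower bounds and evaluate an adaptive algorithm numerically. Searching within one vector, which is one step of our recursion, is studied by Castro (2014), Katz-Samuels and Jamieson (2020), and Saad et al. (2023).

**Connection to rank-one bandits.** The idea of exploring rows through good columns, and conversely, appears in Katariya et al. (2017). Sentenac et al. (2021) give gap-dependent bounds for pure exploration. Trinh et al. (2020) attain the asymptotically optimal regret, which involves only the best row and column. The cost of reaching good rows and columns is negligible in that limit, and it is the quantity we characterize. We know of no earlier matching instance-dependent bounds for it.

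**Connection to batched exploration.** In best arm identification with a known gap, limiting the number of batches costs iterated logarithms (Agarwal et al., 2017). Peng and Yang (2026) find similar behaviour with pooled queries. Batches are also needed to learn the unknown difficulty of an instance (Tuynman and Degenne, 2025). In our problem the loss is polynomial for every fixed $R$, even when the difficulty is known.

**Organization.** Section 2 sets up the model. Section 3 gives the algorithm, and Section 4 the lower bound. Section 5 compares different numbers of batches, and Section 6 discusses extensions. Proofs are in the appendices.

## 2. Problem formulation and notation

There are $n\ge2$ items to label, a reference item $0$, and $d$ features. A query $(i,j)$ returns a fresh sample with mean $M_{i,j}$ and $1$-subGaussian noise.

**Assumption 2.1 (Hidden partition with intensities).** For a known $\rho\in(0,1]$ and unknown $\mu,\Delta\in\mathbb R^d$ and $x\in\mathbb R^n$,
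$$M_{0,j}=\mu_j,\qquad M_{i,j}=\mu_j+x_i\Delta_j\quad(i\in[n]),$$
where $x_i\in\{0\}\cup[\rho,1]$, $\max_i x_i=1$ and $0<\|\Delta\|_\infty\le1$.

The labels are $g(i)=\mathbf 1\{x_i>0\}$, and $\theta$ is the proportion of labels equal to $1$. The case $\rho=1$ is the model of GTV with gaps at most $1$, their first item serving as the reference.

An **$R$-batch procedure with budget $T$** submits $R$ successive lists of queries. Each list may depend on earlier answers and on a random seed. The total number of queries never exceeds $T$. The case $R=\infty$ is full adaptivity. The procedure returns a labeling $\hat g$ or abstains, written $\hat g=\bot$. It is **$\delta$-sound** if $\mathbb P(\hat g\notin\{g,\bot\})\le\delta$ in every environment satisfying Assumption 2.1.

Let $\mathcal E(x,\Delta)$ be the set of environments with standard Gaussian noise obtained by permuting $x$ and $\Delta$, with $\mu$ fixed. The **optimal budget** $T_R^*$ is the smallest budget of a $\delta$-sound $R$-batch procedure that returns the true labels with probability at least $1-\delta$ throughout $\mathcal E(x,\Delta)$. This procedure may depend on $\mu$, $x$ and $\Delta$.

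Sort the *strengths* $x_i^2$ as $a_1\ge\dots\ge a_n$, and the strengths $\Delta_j^2$ as $b_1\ge\dots\ge b_d$. With $a_{n+1}=b_{d+1}=0$ and $A_0=B_0=0$, put
$$A_r=\frac1n\sum_{p\le r}a_p,\qquad B_s=\frac1d\sum_{p\le s}b_p,\qquad \bar a_r=a_r\vee A_n,\qquad \bar b_s=b_s\vee B_d .$$
The letter $C$ denotes numerical constants, and $\asymp$ denotes equality up to such constants.

## 3. Algorithms

### 3.1 Introduction to the method

Suppose we hold a feature of strength $\beta$. Finding one of the $r$ strongest items should cost about $1/(\beta A_r)$ queries, and labeling all items about $n/(\rho^2\beta)$. A random feature has average strength $B_d$ and requires no search. This suggests the maps
$$F(u)=A_n\vee\max\{a_r:uA_r\ge1\},\qquad G(u)=B_d\vee\max\{b_s:uB_s\ge1\},$$
with $\max\emptyset=0$. Equivalently,
$$F(u)=\bar a_{r+1}\quad\text{for the largest } r\in\{0,\dots,n\}\text{ with }uA_r<1, \tag{1}$$
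and likewise for $G$. For a budget $h>0$, define
$$\alpha_0=A_n,\quad\beta_0=B_d,\qquad \alpha_l=F(h\beta_{l-1}),\quad \beta_l=G(h\alpha_{l-1}). \tag{2}$$
These represent the item and feature strengths available after $l$ batches. The complexity is
$$\boxed{H_R=\min\{h>0:\ h\rho^2\beta_{R-1}(h)\ge n\},\qquad H_\infty=\min_R H_R.}$$

Both sequences in (2) are nondecreasing in $l$, and nondecreasing and right-continuous in $h$. They are constant after at most $n+d$ steps. Hence both minima exist.

### 3.2 Warm-up: sampling with random weights

We cover all values of $r$ at once by giving random harmonic weights to the coordinates. This is a form of precision sampling (Andoni et al., 2011).

**Lemma 3.1.** Let $v_1^2\ge\dots\ge v_m^2$, $k\in[m]$ and $S=\frac1m\sum_{p\le k}v_p^2>0$. Let $\pi$ be a uniform permutation of $[m]$, and $K\ge1$. With probability at least $1-e^{1-K}$, some $p\le k$ satisfies $v_p^2/\pi(p)\ge S/K$.

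Given $R$ and $h$, set
$$K=1+\log(32R),\qquad L=\log(32ndR),\qquad \tau=512K^2Lh.$$
A *comparison* at $(i,j)$ is a sample of $(i,j)$ minus a fresh sample of $(0,j)$. Its mean is $D_{ij}=x_i\Delta_j$.

A *batch with weights* $(w_i),(w'_j)$ makes $\lfloor\tau w_iw'_j\rfloor$ comparisons at each $(i,j)$. Let $\hat D_{ij}$ be their average, or $0$ if there are none, and let
$$\varepsilon_{ij}=\sqrt{8L/(\tau w_iw'_j)}.$$
The batch is *accurate* if $|\hat D_{ij}-D_{ij}|\le\varepsilon_{ij}$ for all $i,j$.

### 3.3 First step: `Pivot`

> **Algorithm 1.** `Pivot`$(i_c,j_c)$
> 1. Draw uniform permutations $\pi$ of $[n]$ and $\sigma$ of $[d]$. Set $w_i=1/\pi(i)$ and $w'_j=1/\sigma(j)$, then raise $w_{i_c}$ and $w'_{j_c}$ to $1$.
> 2. Run a batch with these weights. Let $(i_0,j_0)$ maximize $|\hat D_{ij}|/\varepsilon_{ij}$.
> 3. Return $\hat i\in\arg\max_i(|\hat D_{ij_0}|-\varepsilon_{ij_0})$ and $\hat j\in\arg\max_j(|\hat D_{i_0j}|-\varepsilon_{i_0j})$.

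**Lemma 3.2.** If the batch is accurate and $|D_{ij}|\ge8\varepsilon_{ij}$, then $|x_{\hat i}|\ge |x_i|/2$ and $|\Delta_{\hat j}|\ge|\Delta_j|/2$.

### 3.4 Second step: `Label`

> **Algorithm 2.** `Label`$(j_c)$
> 1. Draw $(w'_j)$ as in `Pivot`, set every $w_i=1/n$, and run a batch. Write $\varepsilon_j$ for $\varepsilon_{ij}$.
> 2. If some $j$ satisfies $\max_i|\hat D_{ij}|\ge4\varepsilon_j/\rho$, pick one and return $\hat g(i)=\mathbf 1\{|\hat D_{ij}|>\varepsilon_j\}$. Otherwise return $\bot$.

**Lemma 3.3.** If the batch is accurate, `Label` returns $g$ or $\bot$. If moreover $\rho|\Delta_j|\ge8\varepsilon_j$ for some $j$, it returns $g$.

### 3.5 Main algorithm

> **Algorithm 3.** `ZigZag`$(R,h,\delta)$
>
> Run $\lceil32\log(1/\delta)\rceil$ independent copies of the following in parallel.
> 1. Start from $(i_c,j_c)=(1,1)$.
> 2. Repeat $R-1$ times: $(i_c,j_c)\gets$ `Pivot`$(i_c,j_c)$.
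> 3. Call `Label`$(j_c)$.
>
> Return the labeling produced by more than half of the copies, or $\bot$ if there is none.

**Theorem 3.4.** Let $\delta\in(0,1/e)$, $h>0$ and $1\le R<\infty$. Then `ZigZag`$(R,h,\delta)$ is a $\delta$-sound $R$-batch procedure with budget at most
$$C\,R\log^2(2R)\log^3(ndR)\cdot h\log(1/\delta).$$
If $h\ge H_R$, it returns $g$ with probability at least $1-\delta$.

The fully adaptive complexity has a closed form, in the spirit of the bottleneck duality of Edmonds and Fulkerson (1970).

**Proposition 3.5.**
$$\frac1{H_\infty}=\min_{0\le r\le n,\ 0\le s\le d}\ \max\Big\{A_r\bar b_{s+1},\ \ \bar a_{r+1}B_s,\ \ \frac{\rho^2\bar b_{s+1}}n\Big\}.$$

The pair $(r,s)$ describes a learner who has found none of the $r$ best items and none of the $s$ best features. The three terms are the rates at which this learner can find such an item, find such a feature, or finish without them.

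**Corollary 3.6 (Equal intensities).** If $\rho=1$, then
$$H_1=\frac{nd}{\|\Delta\|_2^2},\qquad H_2\asymp\min_{s\in[d]}\Big(\frac1{\theta B_s}+\frac n{b_s}\Big),$$
$$H_3=H_\infty\asymp\frac d{\theta\|\Delta\|_2^2}+\min_{s\in[d]}\Big(\frac1{B_s}+\frac n{b_s}\Big).$$

The third batch can be essential. For $d=n$, $b_1=1$ and $\theta=b_2=\dots=b_d=n^{-1/2}$, we get $H_2\asymp n^{3/2}$ and $H_3\asymp n$.

## 4. Lower bounds

**Theorem 4.1.** Suppose $\theta\le1/2$ and $\delta\in(0,1/4)$. For every $R\in\{1,2,\dots,\infty\}$,
$$T_R^*\ge\kappa\,H_R\log\frac1{4\delta},\qquad\kappa=500^{-2}.$$

As in the simulator method of Simchowitz et al. (2017), we compare the true environment with an artificial one. Ours withholds the strongest items and features and releases them on the schedule (2).

The difficulty is to withhold a coordinate without revealing where it will appear. If all other gaps are close to one value, for example, replacing the largest gap by zero marks its position. Lemma C.1 solves this for an arbitrary vector, by shifting its small values along random paths of a binary tree.

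The two theorems characterize the optimal budget. They also cover the fixed confidence setting of GTV, where the learner chooses when to stop. There, an algorithm is $\delta$-PAC if it returns $g$ with probability at least $1-\delta$ in every environment.

**Corollary 4.2.** Let $\theta\le1/2$, $\delta\le1/16$ and $\tilde C=C\log^4(nd)(\log\log 8n)^2$.

(a) For every $R\le\infty$,
$$C^{-1}H_R\log(1/\delta)\le T_R^*\le\tilde C H_R\log(1/\delta).$$

(b) There is a $\delta$-PAC algorithm, depending only on $n,d,\rho,\delta$, whose budget is at most $\tilde CH_\infty(\log(1/\delta)+\log\log 4H_\infty)$ with probability at least $1-\delta$.

(c) For every $\delta$-PAC algorithm, the $(1-\delta)$-quantile of the budget is at least $\kappa H_\infty\log\frac1{8\delta}$ in some environment of $\mathcal E(x,\Delta)$.

## 5. The value of one more batch

**Theorem 5.1.** Let $R\ge3$, $k=\lfloor(R-1)/2\rfloor$ and
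$$\Lambda_R=\min\{n^{1/(R-1)},\ (d/n)^{1/k}\}.$$

(a) Every instance satisfies $H_R/H_\infty\le1\vee\min\{\Lambda_R,\rho^{-2/k}\}$.

(b) If $4\le\lambda\le\Lambda_R$, some instance with $\rho^2=\lambda^{-k}$ and $\theta\le1/2$ satisfies $H_R\ge\frac{\lambda}{128}H_{R+1}$.

Consequently, for fixed $n$ and $d$, the supremum of $H_R/H_\infty$ over $(x,\Delta,\rho)$ is of order $1\vee\Lambda_R$.

The theorem separates two regimes.

- **Equal intensities or few features.** If $\rho=1$ or $d\le n$, then $H_3=H_\infty$. Further alternation gains nothing, which justifies the three-step structure chosen by GTV.
- **Unequal intensities and many features.** If $n^{3/2}\le d\le n^{O(1)}$, then $\Lambda_R=n^{1/(R-1)}$. Order $\log n/\log\log n$ batches are then necessary and sufficient to be within a polylogarithmic factor of $T^*_\infty$ on all instances with $\theta\le1/2$.

The example of the introduction is the construction in (b) with $R=3$ and $\lambda=\sqrt n$.

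## 6. Discussion

**Comparison to the equal-intensity bounds.** We have $sb_s/d\le B_s\le\log(ed)\max_{p\le s}pb_p/d$. So for $\rho=1$, the quantity $H_\infty$ agrees with the complexity of GTV up to a factor $C\log(ed)$. As a by-product, the trade-off that they conjectured to be unavoidable is indeed so, up to logarithms, for gaps at most $1$.

**Search in a general rank-one matrix.** The search parts of both proofs apply to any nonzero $x\in[-1,1]^n$. If $\beta_l(h)>B_d$, then $l$ calls to `Pivot` find a feature of strength at least $\beta_l(h)/4$, with probability at least $7/8$. Conversely, finding a feature stronger than $338\,\beta_l(h)$ in $l$ batches, with probability $1-\delta$ under all permutations, requires $\kappa h\log\frac1{4\delta}$ queries (Remark C.2).

**The reference item.** If $\theta\le1/4$ is known, no reference item has to be supplied. Each copy in `ZigZag` can draw its own uniformly at random. The failure probability of a copy rises from $1/8$ to at most $3/8$, which the proof of Theorem 3.4 allows.

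**Limitations.** Our bounds differ by the factor $\tilde C$, and the lower bound requires $\theta\le1/2$. For finite $R$, the budget parameter $h$ is an input. We do not treat gaps larger than $1$ or more than two groups.

## Appendix A. Analysis of Algorithms 1 and 2

**Proof of Lemma 3.1.** Put $m_p=\lfloor Kv_p^2/S\rfloor$. These integers are nonincreasing, and $\sum_{p\le k}m_p\ge(K-1)m$. The conclusion fails exactly when $\pi(p)>m_p$ for all $p\le k$.

If this inequality holds for $1,\dots,p-1$, none of these indices occupies a position in $[m_p]$. Its conditional probability for $p$ is therefore at most $(1-m_p/m)_+\le e^{-m_p/m}$. Multiplying over $p\le k$ gives $e^{1-K}$. ∎

**Proof of Lemma 3.2.** The matrix $z_{ij}=|D_{ij}|/\varepsilon_{ij}$ is nonnegative and of rank one. Write $z_{ij}=p_iq_j$ with nonnegative factors.

Accuracy gives $z_{i_0j_0}\ge\max z-2\ge\frac12\max z$. Hence $q_{j_0}\ge\frac12\max q$, and $z_{ij_0}\ge z_{ij}/2\ge4$. By accuracy and the choice of $\hat i$,
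$$|D_{\hat ij_0}|\ge|\hat D_{\hat ij_0}|-\varepsilon_{\hat ij_0}\ge|\hat D_{ij_0}|-\varepsilon_{ij_0}\ge|D_{ij_0}|-2\varepsilon_{ij_0}\ge\tfrac12|D_{ij_0}|.$$
Divide by $|\Delta_{j_0}|>0$. The argument for $\hat j$ is symmetric. ∎

**Proof of Lemma 3.3.** If $j$ passes the test, then $|\Delta_j|\ge4\varepsilon_j/\rho-\varepsilon_j\ge3\varepsilon_j/\rho$. So $|\hat D_{ij}|\ge2\varepsilon_j$ when $x_i\ge\rho$, while $|\hat D_{ij}|\le\varepsilon_j$ when $x_i=0$. The returned labeling is thus $g$.

If $\rho|\Delta_j|\ge8\varepsilon_j$, an item with $x_i=1$ has $|\hat D_{ij}|\ge7\varepsilon_j/\rho$, so $j$ passes the test. ∎

## Appendix B. Analysis of Algorithm 3

We prove Theorem 3.4, starting with a single copy.

**Accuracy.** Condition on the weights of a batch. If $\tau w_iw'_j<1$, then $\varepsilon_{ij}>1\ge|D_{ij}|$ and the entry is accurate. Otherwise there are at least $\tau w_iw'_j/2$ comparisons, each with variance proxy $2$. The entry is then inaccurate with probability at most $2e^{-L}$.

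All $R$ batches are therefore accurate with probability at least $1-2ndRe^{-L}=15/16$. On this event, Lemma 3.3 shows that the copy returns $g$ or $\bot$.

**The copy follows the recursion.** We claim that, with probability at least $7/8$, all batches are accurate and the weights of batch $l$ satisfy
$$\max_iw_ix_i^2\ge\frac{\alpha_{l-1}}K\quad(l\le R-1),\qquad\max_jw'_j\Delta_j^2\ge\frac{\beta_{l-1}}K\quad(l\le R). \tag{3}$$
Each inequality will use Lemma 3.1 once, with a deterministic index. The total failure probability of these uses is at most $2Re^{1-K}=1/16$. Raising a weight to $1$ preserves the conclusion of that lemma.

We argue by induction on $l$ and treat features, since items are symmetric. If $\beta_{l-1}=B_d$, apply Lemma 3.1 to batch $l$ with $k=d$.

Otherwise $l\ge2$, and $\beta_{l-1}=b_s$ for some $s$ with $h\alpha_{l-2}B_s\ge1$. Apply Lemma 3.1 to batch $l-1$ with $k=s$. It gives a feature $j$ with $\Delta_j^2\ge b_s$ and $w'_j\Delta_j^2\ge B_s/K$. By induction, the same batch has an item $i$ with $w_ix_i^2\ge\alpha_{l-2}/K$. Hence
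$$\frac{D_{ij}^2}{\varepsilon_{ij}^2}=\frac\tau{8L}\,w_ix_i^2\,w'_j\Delta_j^2\ge64\,h\alpha_{l-2}B_s\ge64.$$
By Lemma 3.2, that batch returns a feature of strength at least $\beta_{l-1}/4\ge\beta_{l-1}/K$. This feature has weight $1$ in batch $l$, which proves (3).

**Labeling.** If $h\ge H_R$, the feature given by (3) in batch $R$ satisfies
$$\frac{\rho^2\Delta_j^2}{\varepsilon_j^2}=\frac{\tau\rho^2w'_j\Delta_j^2}{8Ln}\ge64K\,\frac{h\rho^2\beta_{R-1}}n\ge64.$$
By Lemma 3.3, the copy returns $g$ with probability at least $7/8$.

**The vote.** Consider $N=\lceil32\log(1/\delta)\rceil$ independent events, each of probability at most $3/8$. By Hoeffding's inequality, at least half of them occur with probability at most $e^{-N/32}\le\delta$. Applied to the events that a copy returns a wrong labeling, this gives soundness. Applied to the events that a copy does not return $g$, it gives success when $h\ge H_R$.

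**Bounding the budget.** One batch of one copy uses at most
$$2\tau\sum_iw_i\sum_jw'_j\le2\tau(2+\log n)(2+\log d)$$
queries. Multiplying by $RN$ gives the stated bound. ∎

## Appendix C. Proof of the lower bounds

**Lemma C.1 (Releasing a vector gradually).** Let $v\in\mathbb R^m$ satisfy $|v_1|\ge\dots\ge|v_m|$. Put $v_{m+1}=0$ and $S_k=\frac1m\sum_{p\le k}v_p^2$. There are $\sigma$-fields $\mathcal G^m\subset\dots\subset\mathcal G^0$ and $\mathcal G^k$-measurable random vectors $V^k\in\mathbb R^m$ such that:

1. $V^0$ is a permutation of $v$;
2. $\|V^k\|_\infty\le|v_{k+1}|$ for all $k$;
3. $\mathbb E[(V_j^0-V_j^k)^2\mid\mathcal G^k]\le144\,S_k$ for all $j$ and $k$.

**Proof.** *Step 1: a slowly increasing run of small values.* Let $k_0=\lfloor m/2\rfloor$, $m_0=m-k_0$ and $\zeta=|v_{k_0+1}|$. Arrange $v_{k_0+1},\dots,v_m$ in increasing order as $z_1\le\dots\le z_{m_0}$. They lie in $[-\zeta,\zeta]$.

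As in the rising sun lemma, let $p_*$ be the smallest maximizer of $z_p-4\zeta p/m_0$. Comparing with $p=1$ gives $p_*-1\le m_0/2$. This also holds when $\zeta=0$, since then $p_*=1$.

Put $m'=m_0-p_*+1\ge m/4$ and $y_u=z_{p_*+u-1}$ for $u\in[m']$. This sequence is nondecreasing, and maximality of $p_*$ gives
$$y_u-y_1\le8\zeta u/m. \tag{4}$$

*Step 2: construction.* For $k>k_0$, let $V^k=0$ and let $\mathcal G^k$ be trivial. At stage $k_0$, distribute the following $m$ tokens uniformly at random, one per coordinate:

- *tree tokens* numbered $u\in[m']$, with values $y_u$;
- *blank tokens* numbered $1,\dots,k_0$, all with value $y_1$;
- *fixed tokens* with values $z_p$, for $p<p_*$.

For $k\le k_0$, let $V_j^k$ be the value of the token held by $j$ at stage $k$. Let $\mathcal G^k$ record all random choices made up to that stage.

View $[m']$ as a binary tree in which the parent of $u$ is $\lfloor u/2\rfloor$. To pass from stage $k$ to stage $k-1$, draw $U$ uniformly from $[m']$. Let $1=u_0,u_1,\dots,u_t=U$ be the path from the root to $U$. Make the following changes simultaneously:

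- the holder of blank $k$ discards it and takes tree token $1$;
- for $1\le q\le t$, the holder of $u_{q-1}$ takes $u_q$;
- the holder of $U$ takes a new fixed token with value $v_k$.

Every tree token is still held exactly once. Properties 1 and 2 follow.

*Step 3: property 3.* The transitions depend only on tokens, so $V^0$ is exchangeable. For $k>k_0$, this gives $\mathbb E[(V_j^0)^2]=S_m\le2S_k$.

Now let $k\le k_0$ and condition on $\mathcal G^k$. If $j$ holds a fixed token, its value never changes. Otherwise $|V_j^k|\le\zeta$, and we distinguish two kinds of outcome.

First, $j$ may later receive a fixed token $v_p$, with $p\le k$. This has probability at most $1/m'$ for each $p$, and the squared change is then at most $4v_p^2$. These outcomes contribute at most $16S_k$.

Second, $j$ may never receive a fixed token. To bound this contribution, track the number $Z$ of the tree token held by $j$. Set $Z=1$ while $j$ holds a blank, and freeze $Z$ if $j$ receives a fixed token.

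A transition changes $Z=u$ only if $U$ is a strict descendant of $u$. The number of such descendants is at most
$$\sum_{t\ge1:\ 2^tu\le m'}2^t\le 2m'/u.$$
When it changes, $Z$ becomes $2u$ or $2u+1$, an increase of at most $2u$. Each transition therefore increases $Z$ by at most $4$ in expectation. Writing $Z^k$ and $Z^0$ for the values at stages $k$ and $0$, we get $\mathbb E[Z^0-Z^k\mid\mathcal G^k]\le4k$.

If $Z^0\ne Z^k$, then $Z^0\ge2Z^k$, so $Z^0\le2(Z^0-Z^k)$. By (4), in all cases,
$$(y_{Z^0}-y_{Z^k})^2\le2\zeta\,(y_{Z^0}-y_{Z^k})\le\frac{32\zeta^2}m\,(Z^0-Z^k).$$
Outcomes of the second kind thus contribute at most $128k\zeta^2/m\le128S_k$. Adding the two contributions proves property 3. ∎

**Proof of Theorem 4.1.** A fully adaptive procedure with a finite budget uses finitely many batches, and $H_R\ge H_\infty$. We may therefore assume $R<\infty$. Fix a procedure as in the definition of $T_R^*$, with budget $T$, and fix $0<h<H_R$.

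*The schedule.* Run (2) with this $h$. Put $r_0=n$, $s_0=d$, and for $l\ge1$,
$$r_l=\max\{r:h\beta_{l-1}A_r<1\},\qquad s_l=\max\{s:h\alpha_{l-1}B_s<1\}.$$
These sequences are nonincreasing. By (1), $\alpha_l=\bar a_{r_l+1}$ and $\beta_l=\bar b_{s_l+1}$ for all $l\ge0$. For $1\le l\le R$,
$$A_{r_l}\beta_{l-1}<\frac1h,\qquad\alpha_{l-1}B_{s_l}<\frac1h,\qquad\frac{\rho^2\beta_{l-1}}n<\frac1h. \tag{5}$$
Only the last inequality uses $h<H_R$.

*Three laws.* Apply Lemma C.1 independently to $x$ and $\Delta$, obtaining $(X^r)$ and $(Y^s)$. Draw $I$ uniformly among the zero coordinates of $X^0$, of which there are at least $n/2$.

We define three joint laws for these variables, the seed and the observations. Under all of them, a query $(0,j)$ has law $\mathcal N(\mu_j,1)$. A query $(i,j)$ with $i\ge1$ in batch $l$ is Gaussian with variance $1$ and mean
$$\begin{aligned}
&\mu_j+X_i^0Y_j^0&&\text{under }\mathbb P,\\
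&\mu_j+(X_i^0+\rho\mathbf 1\{i=I\})Y_j^0&&\text{under }\mathbb P',\\
&\mu_j+X_i^{r_l}Y_j^{s_l}&&\text{under }\mathbb Q.
\end{aligned}$$

Let $E$ be the event that the procedure returns the labels of $X^0$. The law $\mathbb P$ is a mixture over $\mathcal E(x,\Delta)$, so $\mathbb P(E^c)\le\delta$. Under $\mathbb P'$, Assumption 2.1 holds and these labels are wrong, so $\mathbb P'(E)\le\delta$.

One of $E$ and $E^c$ has $\mathbb Q$-probability at least $1/2$. The data-processing inequality gives
$$\mathrm{KL}(\mathbb Q,\mathbb P)\vee\mathrm{KL}(\mathbb Q,\mathbb P')\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\log\frac1{4\delta}. \tag{6}$$

*Information per query.* Under $\mathbb Q$, write each observation as its mean plus independent noise. Let $\mathcal H_l$ be generated by the seed, all noise variables, the field $\mathcal G^{r_l}$ of $X$, and the field $\mathcal G^{s_l}$ of $Y$.

The queries of batch $l$ are $\mathcal H_{l-1}$-measurable. Given $\mathcal H_{l-1}$, the pair $(X,I)$ is independent of $Y$. Write $\|\cdot\|$ for the conditional $L^2$ norm given $\mathcal H_{l-1}$. Property 3 and the tower rule give
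$$\|X_i^0-X_i^{r_l}\|\le12\sqrt{A_{r_l}},\qquad\|Y_j^0-Y_j^{s_l}\|\le12\sqrt{B_{s_l}}.$$
Properties 2 and 3 at stage $s_{l-1}$ give
$$\|Y_j^0\|\le\sqrt{b_{s_{l-1}+1}}+12\sqrt{B_d}\le13\sqrt{\beta_{l-1}}. \tag{7}$$
Likewise $\|X_i^0\|\le13\sqrt{\alpha_{l-1}}$, and hence $\|X_i^{r_l}\|\le25\sqrt{\alpha_{l-1}}$. By conditional independence and (5),
$$\|X_i^0Y_j^0-X_i^{r_l}Y_j^{s_l}\|\le\|X_i^0-X_i^{r_l}\|\,\|Y_j^0\|+\|X_i^{r_l}\|\,\|Y_j^0-Y_j^{s_l}\|\le\frac{156+300}{\sqrt h},$$
$$\|\rho\mathbf 1\{i=I\}Y_j^0\|\le13\rho\sqrt{2\beta_{l-1}/n}\le\frac{19}{\sqrt h}.$$

*Conclusion.* By the chain rule, each divergence in (6) is half the $\mathbb Q$-expectation of the sum, over all queries, of the squared difference of means. Condition the terms of batch $l$ on $\mathcal H_{l-1}$. Since there are at most $T$ queries, both divergences are at most $500^2T/(2h)$.

With (6), this gives $T\ge\kappa h\log\frac1{4\delta}$. Let $h$ increase to $H_R$. ∎

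**Remark C.2.** The bound on $\mathrm{KL}(\mathbb Q,\mathbb P)$ holds for every $h>0$ and every real vector $x$. A feature $\hat j$ chosen after $l$ batches is $\mathcal H_l$-measurable under $\mathbb Q$. By (7) and Markov's inequality, $\mathbb Q\big((Y^0_{\hat j})^2\le338\beta_l\big)\ge1/2$. If this event has $\mathbb P$-probability at most $\delta$, the same data-processing step gives $T\ge\kappa h\log\frac1{4\delta}$.

## Appendix D. Proof of Theorem 5.1

**Proof of (a).** Let $h=H_\infty$, and suppose $\lambda\ge1$ satisfies $\lambda h<H_R$. It suffices to show that
$$\lambda^{R-1}<n,\qquad\lambda^k<\rho^{-2},\qquad\lambda^k<d/n.$$

*The recursion at budget $h$.* Put $\phi(\beta)=F(h\beta)$ and $\psi(\alpha)=G(h\alpha)$. Let $(\alpha^*,\beta^*)$ be the limit of (2) at budget $h$. Then $\phi(\beta^*)=\alpha^*\le1$, $\psi(\alpha^*)=\beta^*$, and $n/(h\rho^2)\le\beta^*\le b_1$.

If $\psi(\phi(\beta))\le\beta$, induction shows that this recursion stays below $(\phi(\beta),\beta)$, so $\beta^*\le\beta$. Together with the symmetric statement, this gives
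$$\psi(\phi(\beta))>\beta\ \text{ for }\beta<\beta^*,\qquad\phi(\psi(\alpha))>\alpha\ \text{ for }\alpha<\alpha^*. \tag{8}$$

*The recursion at budget $\lambda h$.* From now on, $\alpha_l,\beta_l$ denote the iterates at budget $\lambda h$. For $0\le l\le R-1$, let $(\gamma_l,\gamma_l^*)$ be $(\beta_l,\beta^*)$ if $R-1-l$ is even, and $(\alpha_l,\alpha^*)$ otherwise. Accordingly, $\gamma_{l+1}$ equals $\phi(\lambda\gamma_l)$ or $\psi(\lambda\gamma_l)$.

Since $\lambda h<H_R$, we have $\lambda\gamma_{R-1}<n/(h\rho^2)\le\beta^*$. Also, $\lambda\gamma_l\ge\gamma_l^*$ would imply $\gamma_{l+1}\ge\gamma_{l+1}^*$. Backward induction gives $\lambda\gamma_l<\gamma_l^*$ for all $l$. By (8) and monotonicity,
$$\gamma_{l+2}>\lambda\gamma_l\qquad(0\le l\le R-3). \tag{9}$$

As $\beta^*>\beta_0$, the recursion at budget $h$ moves at its first step. This forces $h\alpha_0\beta_0\ge1$, which has two consequences.

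- We have $h\gamma_0\gamma_1\ge1$. By (9), $h\gamma_{R-3}\gamma_{R-2}\ge\lambda^{R-3}$.
- Since $A_{\theta n}=\alpha_0$, we have $\alpha_2\ge\alpha_1\ge a_{\theta n}\ge\rho^2$. Start from index $1$ if $R$ is odd, or index $2$ if $R$ is even, and apply (9) $k-1$ times. This gives $\gamma_{R-2}\ge\lambda^{k-1}\rho^2$.

*The three inequalities.* We know that $\lambda\gamma_{R-2}<\alpha^*\le1$. The second consequence then gives $\lambda^k\rho^2<1$.

Next, $F(\lambda h\gamma_{R-3})=\gamma_{R-2}<a_1$ and $A_1=1/n$. Therefore
$$n>\lambda h\gamma_{R-3}>\lambda^2h\gamma_{R-3}\gamma_{R-2}\ge\lambda^{R-1}.$$
Finally, $G(\lambda h\gamma_{R-2})=\gamma_{R-1}<b_1$ and $B_1=b_1/d$. Therefore
$$d>\lambda\gamma_{R-2}\,hb_1\ge\lambda^k\rho^2\cdot\frac n{\rho^2}=\lambda^kn. \qquad∎$$

**Proof of (b).** *Construction.* Put $\rho^2=\lambda^{-k}$ and $h=n\lambda^k\le d$. We build levels $t=0,\dots,R$. Level $t$ consists of features if $R-t$ is even, and of items otherwise. Its members have strength $c_t$, and its size is set by $p_t$:

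| Level | $c_t$ | $p_t$ |
|---|---|---|
| items | $\lambda^{(t-R+1)/2}$ | $\lambda^{-t}$ |
| features, $t<R$ | $\lambda^{(t+R)/2}/h$ | $\lambda^{-t}$ |
| features, $t=R$ | $1$ | $1/h$ |

Level $t$ has $\lceil mp_t/8\rceil$ members, where $m=n$ for items and $m=d$ for features. All remaining strengths are zero.

The condition $\lambda\le\Lambda_R$ gives $mp_t\ge1$, so each size lies in $[mp_t/8,\,mp_t]$. Since $p_t\le4^{-t}$ and $m\ge16$, the even levels contain at most $m/8+1+m/15$ members in total, and the odd levels at most $4m/15$. Both numbers are below $m/2$.

Item strengths range from $\rho^2$ to $c_{R-1}=1$. Feature strengths increase with $t$, because $c_{R-2}=\lambda^{R-1}/h\le1/\lambda$. Thus Assumption 2.1 holds and $\theta\le1/2$.

*Masses.* Put $\omega_t=p_tc_t$ and $c_{-1}=c_1/\lambda$. Direct substitution gives $\omega_0=c_0$, $\omega_1=c_{-1}$, and
$$hc_{t-1}\omega_t=1\quad(0\le t\le R),\qquad\omega_{t+2}=\omega_t/\lambda\quad(0\le t\le R-2).$$
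At the last member of level $t$, the partial sum $A_r$ or $B_s$ therefore lies in $[\omega_t/8,\,4\omega_t/3]$.

Write $\xi_l(t)$ for $\beta_l$ if $R-t$ is even, and for $\alpha_l$ otherwise. The initial values satisfy $c_0/8\le\xi_0(0)\le\frac43c_0$ and $\xi_0(-1)\le\frac43c_{-1}$.

*Budget $64h$.* We have $64h\cdot\frac{c_{l-1}}8\cdot\frac{\omega_l}8=1$. By induction, $\xi_l(l)\ge c_l$ for $1\le l\le R$. Hence $\beta_R\ge1$, and $H_{R+1}\le64h$ because $h\rho^2=n$.

*Budget $\lambda h/2$.* We show by induction on $l\le R-1$ that
$$\xi_l(t)\le\tfrac43c_t\qquad\text{for }t\in\{l-1,l\}.$$
This holds for $l=0$. For $l\ge1$, the value $\xi_l(t)$ is computed from $\xi_{l-1}(t-1)\le\frac43c_{t-1}$. If level $t+2$ exists, then
$$\frac{\lambda h}2\cdot\frac43c_{t-1}\cdot\frac43\omega_{t+2}=\frac89<1.$$
So no member of a level above $t$ qualifies in the definition of $F$ or $G$. Thus $\xi_l(t)\le c_t\vee\xi_0(t)\le\frac43c_t$, which completes the induction.

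In particular, $\beta_{R-1}\le\frac43c_{R-2}\le\frac4{3\lambda}$, so $\frac{\lambda h}2\rho^2\beta_{R-1}\le\frac23n$. We conclude that
$$H_R>\frac{\lambda h}2\ge\frac{\lambda}{128}H_{R+1}.\qquad∎$$

## Appendix E. Technical results

**Proof of Proposition 3.5.** Suppose that for some $(r,s)$, all three terms are below $1/h$. By (1) and induction, $\alpha_l\le\bar a_{r+1}$ and $\beta_l\le\bar b_{s+1}$ for every $l$. The third term then gives $h<H_\infty$.

Conversely, let $h<H_\infty$, and let $(\alpha,\beta)$ be the limit of (2). Take the largest $r$ with $h\beta A_r<1$ and the largest $s$ with $h\alpha B_s<1$. By (1), $\alpha=\bar a_{r+1}$ and $\beta=\bar b_{s+1}$. Since also $h\rho^2\beta<n$, all three terms are below $1/h$. ∎

**Proof of Corollary 3.6.** The formula for $H_1$ is immediate. For $\alpha\in[1/n,1]$, put
$$W(\alpha)=\min\{h:hG(h\alpha)\ge n\}=\frac n{B_d}\wedge\min_s\Big(\frac1{\alpha B_s}\vee\frac n{b_s}\Big).$$
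The largest $s$ with $b_s\ge B_d/2$ satisfies $B_s\ge B_d/2$. The inner minimum is therefore at most $2n/B_d$, and $W(\alpha)\asymp\min_s\big(1/(\alpha B_s)+n/b_s\big)$.

Since $\alpha_0=\theta$, we have $H_2=W(\theta)$. If $h<1/(\theta B_d)$, the recursion is constant and $hB_d<n$. Otherwise $\alpha_l=1$ for $l\ge1$, and $\beta_l=G(h)$ for $l\ge2$. Thus $H_3=H_\infty=(\theta B_d)^{-1}\vee W(1)$. ∎

**Proof of Corollary 4.2.** Let $R_0=2+\lceil\log_2n\rceil$. Theorem 5.1(a) gives $H_{R_0}\le2H_\infty$.

(a) The lower bound is Theorem 4.1. For the upper bound, apply Theorem 3.4 with $R\wedge R_0$ batches and $h=2H_R$.

(b) For $q=1,2,\dots$, run `ZigZag`$(R_0,2^q,\delta/(4q^2))$, and stop at the first labeling returned. The probability that some run returns a wrong labeling is at most $\sum_q\delta/(4q^2)<\delta/2$.

Let $q_*$ be the first $q$ with $2^q\ge H_{R_0}$. Since $H_{R_0}\ge n\ge2$, we have $2^{q_*}\le4H_\infty$. Run $q_*$ fails with probability at most $\delta/4$. Summing the budgets of the runs $q\le q_*$ gives the claim.

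(c) Let $t$ be the largest $(1-\delta)$-quantile of the budget over $\mathcal E(x,\Delta)$, which we may assume finite. Make the algorithm abstain whenever it would exceed $t$ queries. The resulting procedure is $2\delta$-sound, and it succeeds with probability at least $1-2\delta$ on $\mathcal E(x,\Delta)$. Theorem 4.1 with $R=\infty$ and error probability $2\delta$ gives $t\ge\kappa H_\infty\log\frac1{8\delta}$. ∎
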